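\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Algebraic characterization of Gaussian latent tree models\\ with vector-valued nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian latent tree models whose nodes are random vectors of arbitrary dimensions and whose inner nodes may be observed. Leung and Drton described such models by polynomial constraints when all nodes are scalar and no covariance is zero. We construct an explicit polynomial matrix $\Gamma(\Sigma)$ and show that, under a rank condition, a covariance matrix $\Sigma$ belongs to the model exactly when $\Gamma(\Sigma)$ is symmetric positive semidefinite and the conditional independences at observed nodes hold. The rank condition is automatic for scalar latent nodes, for bivariate latent nodes of degree three, and for state space models with scalar output. For any common latent dimension it is generic once there are enough observed variables. Two further results delimit what is possible. From latent dimension two on, a description may need a constraint that involves every observed variable. Without the rank condition, membership is NP-hard even for bounded dimensions and degrees.
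\end{abstract}

\section{Introduction}

A latent tree model explains the dependence among observed variables by unobserved variables placed on a tree. In many of its uses a latent node is a vector. Examples are factor analysis with several factors, linear state space models, multiscale models in signal processing \citep{IW}, and the multivariate trees learned by the algorithms of \citet{Anand} and \citet{ZT}. Polynomial constraints on the observed covariance matrix allow one to check such a model without fitting it, and so one would like to know a complete set of them.

For scalar nodes a complete set is known. \citet{Shiers} treat trees observed at their leaves. \citet[Corollary 2.2]{LD} allow observed inner nodes and assume that no covariance vanishes. Their constraints involve at most four variables each. Both proofs take logarithms of correlations to obtain a tree metric, a step that loses information when correlations are matrices. For vector-valued nodes, trek separation supplies necessary rank constraints \citep{STD}. More is known for stars with scalar leaves, that is, for factor analysis \citep{AR,DSS,DX,Draisma}, and for chains, which are the subject of stochastic realization theory \citep{Akaike,LP}. \citet{ART} describe the discrete general Markov model with nonsingular parameters, using positivity of certain quadratic forms. We are not aware of a corresponding description for Gaussian vectors on a general tree.

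This paper supplies one. Section~\ref{sec:char} states the characterization, Theorem~\ref{thm:main}, for all trees and all node dimensions. It covers every case treated by \citet{LD}, and for scalar latent nodes it needs no assumption on the covariances. It does not require the latent vectors to be identifiable. Section~\ref{sec:limits} shows that its matrix inequality cannot in general be replaced by constraints on proper subsets of the variables, and that no efficiently checkable description can do without a hypothesis unless $\mathrm P=\mathrm{NP}$. Section~\ref{sec:disc} lists open questions, and the proofs are in Section~\ref{sec:supp}.

\paragraph*{Notation.}
We put $[m]=\{1,\dots,m\}$. The unit vectors are $e_i$, the all-ones vector is $\one$, and $\Id$ is an identity matrix. For subspaces $F'\subseteq F$ of a Euclidean space, $F\ominus F'$ is the orthogonal complement of $F'$ in $F$. For a family of subspaces $(W_v)$ we write $W_U=\sum_{u\in U}W_u$. A \emph{branch} at a node $v$ of a tree $T$ is the node set of a component of $T-v$.

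\section{Characterization of vector-valued Gaussian latent trees}\label{sec:char}

Let $T=(V,E)$ be a tree with at least two nodes, in which each node $v$ has a dimension $d_v\ge1$ and is either observed or latent. Latent nodes have degree at least three. A \emph{tree process} is a centered Gaussian family $(Y_v)_{v\in V}$ with $Y_v\in\R^{d_v}$ such that, for every $v$, the branches at $v$ are mutually independent given $Y_v$. Its joint law may be singular, which in the scalar case permits the edge correlations $\pm1$ that the weak inequalities of \citet{LD} also permit.

We stack the observed vectors into ${\bf X}=(X_1,\dots,X_m)^T$, so that $m$ counts scalar coordinates. The model $\M(T)$ is the set of positive definite matrices $\Sigma=(\sigma_{ij})$ that equal $\Cov({\bf X})$ for some tree process. Standardizing all nodes gives the usual parametrization: for observed nodes $p\ne q$ joined by the path $p,u_1,\dots,u_n,q$,
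\begin{equation}\label{para}
\Sigma_{pp}=S_pS_p^T,\qquad \Sigma_{pq}=S_p\Theta_{pu_1}\Theta_{u_1u_2}\cdots\Theta_{u_nq}S_q^T .
\end{equation}
Here $S_p$ is invertible and $\Theta_{uv}=\Theta_{vu}^T$ has spectral norm at most one.

A tree process can be viewed geometrically. Call a family $(H_v)$ of subspaces of a Euclidean space \emph{Markov} if, for every $v$, the projections onto $H_v^\perp$ of the spaces $H_B$, with $B$ a branch at $v$, are mutually orthogonal. Every Euclidean space is isometric to a space of centered Gaussian variables. Hence a Markov family with $\dim H_v\le d_v$ yields a tree process, by letting the coordinates of $Y_v$ span $H_v$. The following lemma enlarges an arbitrary family to a Markov one at a controlled cost in dimension.

\begin{lemma}\label{lem:geom}
Let $(W_v)_{v\in V}$ be subspaces of a Euclidean space. For a branch $B$ at $v$, let $t(v,B)$ be the dimension of the projection of $W_B$ onto $W_{V\setminus B}\ominus W_v$. Choose one branch $B_0(v)$ at each node. Then there is a Markov family $(H_v)$ with $H_v\supseteq W_v$ and
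\[
\dim H_v\le \dim W_v+\sum_{B\ne B_0(v)}t(v,B)\qquad\text{for all }v\in V .
\]
\end{lemma}

The construction adapts the predictor spaces of \citet{Akaike} and the internal multiscale realizations of \citet{IW}, in which states are linear functions of given variables. Functions of ${\bf X}$ alone do not give states of the right dimension, even in a one-factor model. We therefore first adjoin to ${\bf X}$ those parts of the latent vectors whose covariances are forced by $\Sigma$. The underlying idea, that off-diagonal minors determine latent variances, comes from factor analysis \citep{AR}.

Fix a positive definite $\Sigma$ and put $\ip xy=x^T\Sigma y$. For $U\subseteq V$, let $\R^U\subseteq\R^m$ be spanned by the coordinates of the observed nodes in $U$. The vector $x_U$ is obtained from $x$ by setting all other coordinates to zero. Two sets $I,J\subseteq[m]$ are \emph{separated} at a latent node $v$ if no branch at $v$ contains coordinates from both. If moreover $|I|=d_v$ and $J=\{j_0<\dots<j_{d_v}\}$, we call
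\begin{equation}\label{cof}
x(I,J)=\sum_{l=0}^{d_v}(-1)^l\det(\Sigma_{I,J\setminus\{j_l\}})\,e_{j_l}
\end{equation}
a \emph{cofactor vector} at $v$. In the model, every such $x$ satisfies $E[x^T{\bf X}\mid Y_v]=0$.

The rows and columns of our matrix are indexed by \emph{probes}, of two kinds.
\begin{itemize}
\item Each coordinate $i\in[m]$ is a probe $a$, located at the observed node to which it belongs. For every other node $u$ we put $a^u=e_i$.
\item Each triple $a=(v,x,B)$ is a probe located at $v$, where $v$ is latent, $x=x(I,J)$ is a cofactor vector at $v$ (one for each pair $I,J$), and $B$ is a branch at $v$. For $u\ne v$ we put
\[
a^u=x_B\quad\text{if }u\notin B,\qquad\qquad a^u=x_B-x\quad\text{if }u\in B .
\]
\end{itemize}
The probe $(v,x,B)$ stands for $E[x_B^T{\bf X}\mid Y_v]$, and $a^u$ is an observable substitute for it as seen from $u$. For any probe $a$ at $v$, the vector $a^u$ depends only on the branch $C$ at $v$ that contains $u$, and it vanishes on $C$. We also denote it by $a^C$. Now define $\Gamma=\Gamma(\Sigma)$ by
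\begin{equation}\label{Gamma}
\Gamma_{ab}=\begin{cases}
\ip{a^u}{b^v}&\text{if $a$ is at $v$ and $b$ is at $u\ne v$},\\
\ip{a^C}{y_C}&\text{if $a$ and $b=(v,y,C)$ are at the same latent node $v$},\\
\sigma_{ab}&\text{if $a$ and $b$ are at the same observed node}.
\end{cases}
\end{equation}
If the latent dimensions are at most $k$, then $\Gamma$ has $m^{O(k)}$ rows. Each entry is a polynomial of degree at most $2k+1$ in the covariances of at most $4k+2$ coordinates.

It remains to state the rank condition. Call $x$ \emph{idle} at a latent node $v$ if $x\in\R^B$ for a branch $B$ at $v$ and $\ip xy=0$ for all $y\in\R^{V\setminus B}$. Let $N_v$ be the span of the cofactor vectors and the idle vectors at $v$. We say that $\Sigma$ is \emph{regular at $v$} if some branch $B_0$ at $v$ satisfies
\begin{equation}\label{reg}
\dim\R^{V\setminus B_0}-\dim\big(N_v\cap\R^{V\setminus B_0}\big)\le d_v .
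\end{equation}
It is \emph{regular} if it is regular at every latent node.

\begin{theorem}\label{thm:main}
Every $\Sigma\in\M(T)$ satisfies the following constraints.
\begin{enumerate}
\item[(i)] The matrix $\Gamma(\Sigma)$ is symmetric and positive semidefinite.
\item[(ii)] $\Sigma_{pr}=\Sigma_{pq}\Sigma_{qq}^{-1}\Sigma_{qr}$ for all distinct observed nodes $p,q,r$ with $q$ on the path from $p$ to $r$.
\end{enumerate}
Conversely, every regular positive definite matrix that satisfies (i) and (ii) belongs to $\M(T)$.
\end{theorem}

Condition (ii) becomes polynomial on multiplying by $\det\Sigma_{qq}$. For bounded latent dimensions, regularity and both constraints can be checked in polynomial time by Gaussian elimination.

Write $r_B$ for the rank of the block of $\Sigma$ with rows in $B$ and columns outside $B$. We show in Section~\ref{sec:pfcor} that each of the following implies regularity at $v$.
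\begin{enumerate}
\item[(R1)] $r_B\ge d_v$ for some branch $B$ at $v$.
\item[(R2)] $\sum_{B\ne B_0}r_B\le d_v$ for some branch $B_0$ at $v$.
\item[(R3)] There are three sets $I_1,I_2,I_3$ of $d_v$ coordinates each, pairwise separated at $v$, with $\det\Sigma_{I_sI_t}\ne0$ for $s\ne t$.
\end{enumerate}
A \emph{latent component} is a connected component of the subgraph of $T$ on the latent nodes.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(a)] Suppose each latent node is scalar, or has degree three and dimension two, or has degree three and is adjacent to a scalar leaf. Then every positive definite matrix is regular. Hence (i) and (ii) describe $\M(T)$ completely.
\item[(b)] Suppose all latent nodes have dimension $k$, and the observed neighbors of each latent component have total dimension at least $5k-4$. Then the matrix \eqref{para} is regular for all parameters outside the zero set of a nonzero polynomial.
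\item[(c)] Suppose $\Sigma$ is positive definite and (R3) holds at every latent node. Then $\Sigma\in\M(T)$ if and only if (ii) holds and, for every edge $uv$, the submatrix of $\Gamma$ on the probes at $u$ and $v$ is symmetric and positive semidefinite.
\end{enumerate}
\end{corollary}

In the model, the submatrix in (c) has rank at most $d_u+d_v$. Its semidefiniteness can therefore be replaced by the vanishing of its minors of order $d_u+d_v+1$ and the nonnegativity of its smaller principal minors. Under (R3), the number of variables in each constraint is thus bounded in terms of the node dimensions alone.

\begin{remark}
In the setting of \citet{LD}, all nodes are scalar and no covariance is zero, so (R3) holds everywhere. Their polynomials appear in $\Gamma$ as follows. Let $p,q,r$ lie in distinct branches $B_p,B_q,B_r$ at a latent node $v$. Up to sign, $x=\sigma_{qr}e_p-\sigma_{pr}e_q$ is a cofactor vector. For $a=(v,x,B_p)$,
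\[
\Gamma_{aa}=\sigma_{pq}\sigma_{pr}\sigma_{qr},\qquad
\Gamma_{aa}\Gamma_{pp}-\Gamma_{ap}^2=\sigma_{pq}\sigma_{pr}(\sigma_{pp}\sigma_{qr}-\sigma_{pq}\sigma_{pr}).
\]
These give the sign and triangle inequalities. Two such probes at the two latent branch points of a quartet $pq|rs$ give the minor $\sigma_{pr}^2\sigma_{ps}\sigma_{qr}(\sigma_{pq}\sigma_{rs}-\sigma_{ps}\sigma_{qr})$, and with it the quartet inequality. Finally, the sum of $a$ and $(v,x,B_q)$ has length zero under $\Gamma$. Its inner product with a coordinate $s$ outside $B_p\cup B_q$ must then vanish, and this is the tetrad $\sigma_{qr}\sigma_{ps}-\sigma_{pr}\sigma_{qs}$.
\end{remark}

\section{Limits of algebraic descriptions}\label{sec:limits}

\subsection{A caterpillar tree model}

Consider the caterpillar with scalar observed leaves $1,\dots,m$ and a path of latent nodes $v_2,\dots,v_{m-1}$ of dimension $k$. Leaf $t$ is attached to $v_t$ for $2\le t\le m-1$, leaf $1$ to $v_2$, and leaf $m$ to $v_{m-1}$. This is a time-varying state space model with scalar output, and Corollary~\ref{cor:main}(a) describes it for every $k$. Constraints on four variables, or on any number less than $m$, cannot do so.

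\begin{proposition}\label{prop:global}
Let $T$ be this caterpillar, with $k\ge2$ and $m\ge2k+1$. There is a positive definite $\Sigma\notin\M(T)$ such that, for every $i\in[m]$, some matrix in $\M(T)$ agrees with $\Sigma$ outside row and column $i$.
\end{proposition}

Thus $\Sigma$ satisfies every valid constraint that omits a variable. By contrast, membership in the two-factor model is decided by subsets of six variables \citep{DX}.

\subsection{Irregular covariance matrices}

The degrees and dimensions in Corollary~\ref{cor:main}(a) cannot be increased. Take a star with $b$ leaves of dimension $n$ and a latent center of dimension $k$, where $(b,n,k)$ is $(4,1,2)$ or $(3,2,3)$. Since $m=2k$, there are no cofactor vectors, and (i) and (ii) hold for every positive definite matrix. Let $\Sigma=5\,\Id-\one\one^T\otimes\Id_n$. A positive semidefinite matrix with the off-diagonal blocks of $\Sigma$ has the form $D-\one\one^T\otimes\Id_n$, with $D$ block diagonal and positive definite. Its rank is at least $bn-n>k$, so $\Sigma\notin\M(T)$.

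The next result shows that other constraints cannot close this gap efficiently on all trees.

\begin{proposition}\label{prop:hard}
Given $T$ and a rational positive definite $\Sigma$, it is NP-hard to decide whether $\Sigma\in\M(T)$. This remains true when all degrees are at most five and all dimensions are at most four.
\end{proposition}

The corresponding decomposition problem for a star with scalar leaves is NP-hard when the number of factors is part of the input, but is solvable in polynomial time when that number is bounded \citep{TVX}. The hardness in Proposition~\ref{prop:hard} comes from the tree.

\section{Discussion}\label{sec:disc}

We have described Gaussian latent tree models with vector-valued nodes by one polynomial matrix inequality and the observed conditional independences. The description is complete for the trees of Corollary~\ref{cor:main}(a). For other trees it is complete on regular matrices and only necessary elsewhere. We do not know the complexity of membership for latent dimension three, or for dimension two with arbitrary degrees.

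We have not developed a test. The entries of $\Gamma$ are polynomials of bounded degree, so they have unbiased estimators of the kind used by \citet{LD} and \citet{SDL}. In the situation of Corollary~\ref{cor:main}(c), the same is true of a complete list of scalar constraints. Proposition~\ref{prop:global} shows that in general a test based on small marginals misses some alternatives entirely. Calibrating a test based on the spectrum of an estimate of $\Gamma$ is an open problem.

\section{Supplementary material}\label{sec:supp}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\paragraph{Necessity.}
Take a tree process with $\Cov({\bf X})=\Sigma$. Condition (ii) expresses the independence of $Y_p$ and $Y_r$ given $Y_q$. For (i), identify $x\in\R^m$ with $x^T{\bf X}$ and write $E_v$ for conditional expectation given $Y_v$.

Let $u\ne v$. Suppose $x$ vanishes on the branch at $v$ containing $u$, and $y$ vanishes on the branch at $u$ containing $v$. Then $x-E_vx$ is uncorrelated with $Y_u$, and $y-E_uy$ is uncorrelated with $x$. Therefore
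\begin{equation}\label{basic}
\Cov(E_vx,E_uy)=\Cov(x,E_uy)=\ip xy .
\end{equation}

For latent $v$, write $\Cov(E_v{\bf X})=\Lambda\Lambda^T$, where $\Lambda$ has $d_v$ columns. If $I$ and $J$ are separated at $v$, then $\Sigma_{IJ}=\Lambda_I\Lambda_J^T$. Thus
\[
x(I,J)=\det(\Lambda_I)\sum_l(-1)^l\det(\Lambda_{J\setminus\{j_l\}})\,e_{j_l}.
\]
Laplace expansion of a determinant with a repeated column gives $\Lambda^Tx(I,J)=0$. Hence $E_vx=0$ for every cofactor vector $x$ at $v$.

Put $w_i=X_i$ for a coordinate $i$, and $w_a=E_vx_B$ for $a=(v,x,B)$. Then every probe $a$ at a node $v$ satisfies $w_a=E_va^u$ for all $u\ne v$. By \eqref{basic}, $\Cov(w_a,w_b)=\Gamma_{ab}$ for probes at different nodes. If $a$ and $b=(v,y,C)$ are both at $v$, then $a^C$ vanishes on $C$, so $a^C$ and $y_C$ are independent given $Y_v$. Hence
\[
\Cov(w_a,w_b)=\Cov(E_va^C,E_vy_C)=\ip{a^C}{y_C}=\Gamma_{ab}.
\]
Thus $\Gamma$ is the covariance matrix of $(w_a)$, which proves (i).

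\paragraph{Orthogonality relations.}
For this step, assume only that $\Gamma$ is symmetric and that (ii) holds. Consider the vector space with the probes as a basis, equipped with the bilinear form $\Gamma$. It contains $\R^m$ as the span of the coordinate probes. There the form is $\ip\cdot\cdot$, and we use this notation on the whole space. Let $W_v$ be the span of the probes at $v$.

If $U$ is a connected set of nodes and the probe $b$ is located outside $U$, then $b^u$ is the same for all $u\in U$. By \eqref{Gamma},
\begin{equation}\label{F0}
\ip yb=\ip y{b^u}\qquad\text{for }y\in\R^U,\ u\in U .
\end{equation}
Let $B$ be a branch at $v$. We claim the following.
\begin{enumerate}
\item[(F1)] If the probe $a$ is located in $B$, then $a^v\in\R^B$ and $a-a^v\perp W_{V\setminus B}$.
\item[(F2)] If $a=(v,x,B)$, then $x_B-a\perp W_{V\setminus B}$ and $x\perp W_v$.
\item[(F3)] If $x\in\R^B$ is idle at $v$, then $x\perp W_{V\setminus B}$.
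\item[(F4)] If $v$ is observed, $x\in\R^B$, and $\hat x$ is the orthogonal projection of $x$ onto $W_v=\R^{\{v\}}$, then $x-\hat x\perp W_{V\setminus B}$.
\end{enumerate}
In the proofs, $b$ is a probe at a node $z\notin B$.

For (F1), let $a$ be at $u\in B$. The connected set $V\setminus B$ lies in a single branch at $u$. Hence $a^z=a^v$, and this vector vanishes outside $B$. By \eqref{F0}, $\ip ab=\ip{a^v}{b^u}=\ip{a^v}b$.

For (F2), first let $z\ne v$. Then $\ip ab=\ip{x_B}{b^v}=\ip{x_B}b$, by \eqref{F0} with $U=B\cup\{v\}$. If $z=v$, then $\ip ba=\ip{b^B}{x_B}=\ip b{x_B}$, by \eqref{F0} with $U=B$. This proves the first assertion. For $b=(v,y,C)$ and $c=(v,x,C)$, summing \eqref{F0} over the branches at $v$ gives
\[
\ip bx=\ip{y_C}{x-x_C}+\ip{y_C-y}{x_C}=-\Gamma_{cb}+\Gamma_{bc}=0 .
\]

For (F3), take $u\in B$. Then $\ip xb=\ip x{b^u}=0$, because $b^u$ vanishes on $B$.

For (F4), the vector $x-\hat x$ is orthogonal to $W_v$ and, by (ii), to $\R^C$ for each branch $C\ne B$ at $v$. It lies in $W_{V\setminus C}$, so (F1) applied to $C$ shows that it is orthogonal to $W_C$.

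\paragraph{Sufficiency.}
Now assume (i), (ii) and regularity. Factoring out the null space of $\Gamma$ gives a Euclidean space, which still contains $\R^m$ because $\Sigma$ is positive definite. We keep the notation $W_v$ for the images in this space, and we bound the dimensions in Lemma~\ref{lem:geom}. By (F1), $t(v,B)$ is the dimension of the projection of $\R^B$ onto $W_{V\setminus B}\ominus W_v$.

If $v$ is observed, (F4) gives $t(v,B)=0$ for all $B$.

Let $v$ be latent, take $B_0(v)=B_0$ from \eqref{reg}, and let $\pi$ be the orthogonal projection onto $W_v$. By (F2), the probe $(v,x,B)$ equals $\pi x_B$. By (F2), (F3) and linearity,
\begin{equation}\label{N}
\pi x=0\quad\text{and}\quad x_B-\pi x_B\perp W_{V\setminus B}\qquad\text{for all }x\in N_v\text{ and all branches }B\text{ at }v .
\end{equation}
Put $K_B=\{x_B:x\in N_v\}$. The second relation in \eqref{N} shows that $K_B$ is orthogonal to $W_{V\setminus B}\ominus W_v$. Hence
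\[
t(v,B)\le\dim\R^B-\dim K_B .
\]
The first relation gives $\pi x_{B_0}=-\sum_{B\ne B_0}\pi x_B$ for $x\in N_v$. So $\pi$ maps $\bigoplus_{B\ne B_0}K_B$ onto $W_v$, and the kernel of this map contains $N_v\cap\R^{V\setminus B_0}$. Hence
\[
\dim W_v\le\sum_{B\ne B_0}\dim K_B-\dim\big(N_v\cap\R^{V\setminus B_0}\big).
\]
Adding these inequalities and using \eqref{reg}, we obtain $\dim W_v+\sum_{B\ne B_0}t(v,B)\le d_v$.

Lemma~\ref{lem:geom} now gives a Markov family with $H_v=W_v$ at observed nodes and $\dim H_v\le d_v$ at latent nodes. In the associated tree process, take $X_i$ to be the variable corresponding to $e_i$. Then $\Cov({\bf X})=\Sigma$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{sec:pfcor}

We first check that each of (R1)--(R3) implies \eqref{reg}.

Under (R1), take $B_0=B$. Choose sets $I$ inside $B$ and $J$ outside $B$, each of $d_v$ coordinates, with $\det\Sigma_{IJ}\ne0$. For each coordinate $j\notin J$ outside $B$, the vector $x(I,J\cup\{j\})$ is supported on $J\cup\{j\}$ and has nonzero $j$th entry. These vectors are linearly independent and span a subspace of codimension $d_v$ in $\R^{V\setminus B}$.

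Under (R2), it suffices to note that the idle vectors in $\R^B$ form a subspace of codimension $r_B$.

Under (R3), each $j\notin I_1$ is separated from $I_s$ for some $s\in\{2,3\}$. The resulting $m-d_v$ vectors $x(I_s,I_1\cup\{j\})$ are linearly independent. So $N_v$ has codimension at most $d_v$ in $\R^m$, and any $B_0$ will do.

\paragraph{Part (a).}
If (R1) fails, then $r_B\le d_v-1$ for all $B$. In the three cases, the sum of $r_B$ over all branches but a suitable one is then at most $0$, $1+1$ and $1+(d_v-1)$, respectively. Thus (R2) holds.

\paragraph{Part (b).}
Fix a latent node $v$. Call a coordinate \emph{near} if its node is adjacent to the latent component of $v$, and let $n_B$ be the number of near coordinates in the branch $B$. Every path from an observed node of $B$ to $v$ contains an observed neighbor of that component. Hence \eqref{para} gives $r_B\le n_B$.

If $I$ and $J$ are separated sets of $k$ near coordinates each, then $\det\Sigma_{IJ}$ is a nonzero polynomial in the parameters. To see this, set all $S_p$, and all $\Theta$ within the component, equal to the identity. Choose the matrices $\Theta_{pu}$ on the edges leaving the component so that the rows indexed by $I$, and those indexed by $J$, each form the identity. Then $\Sigma_{IJ}=\Id$.

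Suppose some branch has $n_B\ge k$. If the other branches together have at least $k$ near coordinates, (R1) holds generically. If they do not, (R2) holds. Suppose instead that $n_B\le k-1$ for all $B$. Collecting branches one at a time, we form two disjoint groups with between $k$ and $2k-2$ near coordinates each. At least $k$ near coordinates remain, so (R3) holds generically. The product of the determinants used, over all $v$, is the required polynomial.

\paragraph{Part (c).}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, it is enough to prove (i). Entries of $\Gamma$ between different nodes are symmetric by definition, so the hypothesis makes $\Gamma$ symmetric, and (F1)--(F4) hold.

We claim that for every branch $B$ at $v$ and every $h\in W_B$ there is $\hat h\in W_v$ with $h-\hat h\perp W_{V\setminus B}$. By (F1) and linearity, we may take $h=e_j$ with $j$ a coordinate in $B$. For observed $v$, use (F4). For latent $v$, the branch $B$ misses two of the sets in (R3), say $I_1$ and $I_2$. For $x=x(I_1,I_2\cup\{j\})$, the vector $x_B$ is a nonzero multiple of $e_j$, and (F2) proves the claim.

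Now suppose $\Gamma$ is positive semidefinite on $W_U$ for a connected set $U$, and let $u\notin U$ be adjacent to $v\in U$. Apply the claim to the branch at $v$ containing $u$, which is disjoint from $U$. For $g\in W_U$ and $h\in W_u$ it gives
\[
\ip{g+h}{g+h}=\ip{g+\hat h}{g+\hat h}+\ip{h-\hat h}{h-\hat h}\ge0,
\]
since $h-\hat h\in W_u+W_v$. Starting from one edge, induction gives (i). \qed

\subsection{Proof of Lemma~\ref{lem:geom}}

Root $T$ at a leaf $o$. At a node $v$, list the branches as $B_1,\dots,B_b$ so that $B_b$ contains $o$ when $v\ne o$, and so that $B_0(v)$ is $B_b$ or $B_{b-1}$. Put $D_v=V\setminus B_b$. Thus $D_o=\{o\}$, and for $v\ne o$ the set $D_v$ consists of $v$ and its descendants. Let $F_0=W_v$, and for $1\le j<b$ define
\[
F_j=F_{j-1}+W_{B_j},\qquad R_j=F_j\cap(W_{V\setminus B_j})^\perp .
\]
Since $F_{j-1}\subseteq W_{V\setminus B_j}$, we have $R_j\subseteq F_j\ominus F_{j-1}$. So the $R_j$ are orthogonal to each other and to $W_v$. We set
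\[
H_v=F_{b-1}\ominus(R_1+\dots+R_{b-1}).
\]
Then $W_v\subseteq H_v\subseteq W_{D_v}$.

\paragraph{Dimension.}
We have $\dim H_v=\dim W_v+\sum_{j<b}s_j$, where
\[
s_j=\dim(F_j\ominus F_{j-1})-\dim R_j
\]
is the dimension of the projection of $F_j\ominus F_{j-1}$ onto $W_{V\setminus B_j}$. This projection coincides with that of $W_{B_j}$ onto $W_{V\setminus B_j}\ominus F_{j-1}$, which is a subspace of $W_{V\setminus B_j}\ominus W_v$. Hence $s_j\le t(v,B_j)$.

For $b\ge2$ we also have $W_{V\setminus B_{b-1}}=F_{b-2}+W_{B_b}$. So $s_{b-1}$ is the rank of the inner product between $F_{b-1}\ominus F_{b-2}$ and $W_{B_b}$. The first of these spaces lies in $W_{V\setminus B_b}\ominus W_v$, and hence $s_{b-1}\le t(v,B_b)$ as well. As $B_0(v)$ is $B_{b-1}$ or $B_b$, the dimension bound follows.

\paragraph{Markov property.}
Fix $v$ and $j<b$. For $u\in B_j$ we have $D_u\subseteq B_j$, so $H_{B_j}\subseteq W_{B_j}\subseteq F_{b-1}$. The space $W_{B_j}$ is orthogonal to $R_i$ for $i\ne j$. Therefore the projection of $H_{B_j}$ onto $H_v^\perp$ lies in $R_j$.

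Next we show that $R_j\perp H_u$ for every $u\notin B_j$. For $u=v$ this holds by definition. If $D_u\cap B_j=\emptyset$, it holds because $H_u\subseteq W_{V\setminus B_j}$. In the remaining case, $u\ne o$ is a proper ancestor of $v$, and $D_v$ lies in a branch $C$ at $u$ that does not contain $o$. Then $R_j\subseteq W_C$ and $R_j\perp W_{V\setminus C}$. So $R_j$ is contained in the space removed for the branch $C$ in the definition of $H_u$, and again $R_j\perp H_u$.

It follows that $R_j$ is orthogonal to the projection of $H_{B_i}$ onto $H_v^\perp$ for every $i\ne j$. Of any two distinct branches, one has index less than $b$, so the family is Markov. \qed

\subsection{Proof of Proposition~\ref{prop:global}}

The matrix $K=(2^{-|s-t|})_{s,t\in[m]}$ is positive definite, and $K^{-1}\one=\frac13(2,1,\dots,1,2)^T$. Let
\[
A_{st}=K_{st}+\eta\sum_{l=1}^{k-2}s^lt^l ,
\]
with $\eta>0$ so small that $z=A^{-1}\one$ has no zero entry. For $\varepsilon_0=1/(\one^Tz)$, the matrix $A-\varepsilon_0\one\one^T$ is positive semidefinite with kernel spanned by $z$. Its proper principal submatrices are therefore positive definite. For $\varepsilon$ slightly larger than $\varepsilon_0$, the same holds for the proper principal submatrices of $\Phi=A-\varepsilon\one\one^T$, while $\Phi$ itself is not positive semidefinite.

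For $s\le t$ we have $\Phi_{st}=f(s)^Tg(t)$, where
\[
f(s)=(2^s,1,s,\dots,s^{k-2})^T,\qquad g(t)=(2^{-t},-\varepsilon,\eta t,\dots,\eta t^{k-2})^T .
\]
So the block of $\Phi$ with rows $1,\dots,t$ and columns $t,\dots,m$ has rank at most $k$. The values of $f$, or of $g$, at $k$ consecutive integers are linearly independent, because the $(k-1)$st difference annihilates the polynomial coordinates but not the exponential one.

Call $t$ \emph{interior} if $k<t\le m-k$. Obtain $\Sigma$ from $\Phi$ by adding $\delta$ to each interior diagonal entry. There is at least one interior index, so $\Phi$ is positive definite on the other indices, and $\Sigma$ is positive definite for large $\delta$.

Suppose a tree process has covariance $\Sigma$. For interior $t$, let $I=\{t-k,\dots,t-1\}$ and $J=\{t+1,\dots,t+k\}$. Consider the submatrices of $\Cov(E_{v_t}{\bf X})$ and of $\Phi$ with rows $I\cup\{t\}$ and columns $\{t\}\cup J$. Both are singular, and they agree except possibly in position $(t,t)$. As $\det\Phi_{IJ}\ne0$, they agree there too. Hence the residual $X_t-E_{v_t}X_t$ has variance $\delta$, and it is uncorrelated with all nodes other than the leaf $t$. Subtracting these residuals from ${\bf X}$ gives a random vector with covariance $\Phi$, which is impossible. Thus $\Sigma\notin\M(T)$.

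Now fix $i$. Let $Z_i=0$, and let $(Z_t)_{t\ne i}$ be Gaussian with covariance the corresponding principal submatrix of $\Phi$. Apply Lemma~\ref{lem:geom} with the span of $Z_t$ placed at the leaf $t$ and, for $2\le t\le m-1$, at $v_t$. Take $B_0(v_t)$ to be the branch containing the leaf $m$. The branch $\{t\}$ contributes zero. So the bound at $v_t$ is the dimension of the projection of $\mathrm{span}(Z_1,\dots,Z_t)$ onto $\mathrm{span}(Z_t,\dots,Z_m)$, which is at most $k$. We obtain a tree process with leaves $Z_1,\dots,Z_m$.

Add independent noise of variance $\delta$ to the interior leaves other than $i$, and of variance one to the leaf $i$. The resulting covariance matrix lies in $\M(T)$ and agrees with $\Sigma$ outside row and column $i$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

We reduce from the NP-complete problem \textsc{Partition} \citep{Karp}: given positive integers $a_1,\dots,a_n$, decide whether they can be split into two parts of equal sum. We may assume that $n\ge2$ and, after scaling, that all $a_s>3$.

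\paragraph{The instance.}
The tree has latent nodes $g_1,\dots,g_n$ of dimension three, each with four scalar leaves, and a path of latent nodes $u_2,\dots,u_n$ of dimension four. Join $g_1$ to $u_2$, join $g_s$ to $u_s$ for $s\ge2$, and attach a bivariate leaf $o$ to $u_n$. Put
\[
\Phi=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad \tau_s=\frac{6a_s}{a_s-3}>6 .
\]
Group the leaves of $g_s$ into two ordered pairs. In $\Sigma$, each pair has covariance matrix $\Phi+\tau_s\Id$, and its cross-covariance with the other pair and with $Y_o$ is $\Phi$. Leaves of different $g_s$ are uncorrelated, and $\Sigma_{oo}=\sum_s(\Phi+\frac{a_s}2\Id)$.

The eigenvalues of $\Phi$ are $3$ and $-1$, so the block of the four leaves of $g_s$ is positive definite. The Schur complement of all these blocks in $\Sigma$ has the eigenvalues
\[
\sum_s\Big(\lambda+\frac{a_s}2-\frac{2\lambda^2}{2\lambda+\tau_s}\Big),\qquad\lambda\in\{3,-1\}.
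\]
Every summand is positive, so $\Sigma$ is positive definite.

\paragraph{From a tree process to a partition.}
Suppose a tree process has covariance $\Sigma$, and fix $s$. Apply $E_{g_s}$ to $Y_o$ and to the two pairs at $g_s$, and let $L$ be the resulting $6\times6$ covariance matrix. Then $\rank L\le3$. Let $G=\one\one^T\otimes\Phi$, whose image consists of the vectors $(\alpha,\beta,\alpha,\beta,\alpha,\beta)^T$. The difference $\Delta=L-G$ is block diagonal, with one block of order two and four of order one.

Put $\nu=\dim(\im G\cap\im\Delta)$. The matrix $G$ maps $\ker L$ into $\im G\cap\im\Delta$. The kernel of this map is $\ker G\cap\ker\Delta$, of dimension $6-(2+\rank\Delta-\nu)$. As $\dim\ker L\ge3$, we get
\[
\rank\Delta\le1+2\nu .
\]
If $\nu=0$, then $\ker G+\ker\Delta=\R^6$. Since $G$ is indefinite, some $z\in\ker\Delta$ has $z^TLz=z^TGz<0$, which is impossible. If $\nu=2$, the block structure forces $\rank\Delta=6$, which is also impossible. Hence $\nu=1$ and $\rank\Delta\le3$.

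A vector of $\im G\cap\im\Delta$ with $\alpha\beta\ne0$ would force $\rank\Delta\ge5$. So $\im\Delta$ is spanned by the three first coordinates of the pairs, or by the three second coordinates. Thus $\Delta$ is diagonal, with nonzero entries $t_0,t_1,t_2$ in these positions, where $t_0$ belongs to $Y_o$. The other three rows of $L$ coincide, and eliminating them leaves the Schur complement $\diag(t_0,t_1,t_2)-3\one\one^T$. A matrix $L$ of this form is therefore positive semidefinite of rank at most three exactly when
\begin{equation}\label{gadget}
t_0,t_1,t_2>0,\qquad \frac3{t_0}+\frac3{t_1}+\frac3{t_2}=1 .
\end{equation}
The variances of the leaves give $t_1,t_2\le\tau_s$, and so $t_0\ge a_s$. Hence $\xi_s=E_{g_s}Y_o$ has covariance $\Phi+\diag(t_0,0)$ or $\Phi+\diag(0,t_0)$, with $t_0\ge a_s$.

The Schur complement has the null vector $(1/t_0,1/t_1,1/t_2)^T$. Together with the three equal rows, this shows that each coordinate of $\xi_s$ is $E_{g_s}$ of a linear combination of the leaves of $g_s$. By \eqref{basic}, the vectors $\xi_1,\dots,\xi_n$ are uncorrelated. Consequently
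\[
\Sigma_{oo}-\sum_s\Cov(\xi_s)=\Cov\Big(Y_o-\sum_s\xi_s\Big)
\]
is positive semidefinite. Split the indices $s$ according to the form of $\Cov(\xi_s)$. The two diagonal entries of the last matrix show that each part has sum at most $\frac12\sum_sa_s$. The two sums are therefore equal.

\paragraph{From a partition to a tree process.}
Take $(t_0,t_1,t_2)=(a_s,\tau_s,\tau_s)$, which satisfies \eqref{gadget}. Place these values on the first or on the second coordinates, according to the part that contains $s$. Realize the resulting matrix $L$ by six linear functions of a standard normal $Y_{g_s}\in\R^3$, independently for different $s$. Call the first two functions $\xi_s$. Define the leaves of $g_s$ by adding independent noise to the other four, so that each has variance $1+\tau_s$. Finally put
\[
Y_{u_s}=(\xi_1+\dots+\xi_{s-1},\ \xi_s),\qquad Y_o=\xi_1+\dots+\xi_n .
\]
The observed covariance is $\Sigma$. The branches at $g_s$ are conditionally independent because the noise terms are independent.

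Consider $u_s$. The variables $Y_{g_{s'}}$ and their leaves form three independent collections, for $s'<s$, $s'=s$ and $s'>s$. Two of the branches at $u_s$ are functions of the first and of the second collection, respectively, and so are the two halves of $Y_{u_s}$. The third branch is a function of $Y_{u_s}$ and the third collection. The branches are thus independent given $Y_{u_s}$, and $\Sigma\in\M(T)$. \qed

\end{document}
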